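# Causal Discovery by Discrete Score Matching Requires Nearly One Score Model per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-matching methods find a causal order by removing sinks, and each removal changes the distribution whose score is needed. Scalable methods, including DISCO for count data (Song et al., 2026), derive these marginal scores from one joint model. We ask how many score models are needed when they are used as black boxes. For semiparametric generalized linear model (GLM) directed acyclic graphs (DAGs) with $d$ nodes, bounded support, and inverse-polynomial curvature margins, the answer for polynomial-time recovery is $\Theta(d/\log d)$. More precisely, with $r\le d/(C\log d)$ adaptively chosen marginal score models, the optimal number of samples and score queries is $\exp\{\Theta(d/r)\}$. The lower bound holds for four-level counts, with scores available at every diffusion noise level to exponentially small uniform error. Even with constant margins, a joint model and a mask-conditioned marginal model can require exponentially many queries to orient an edge noticeably better than chance. In contrast, with one model per node, inverse-polynomial score-entropy error at a small noise level suffices to recover a causal order.

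## 1 Introduction

Count data from sequencing or ecological surveys often involve hundreds of variables with unknown conditional families. Song et al. (2026) handle such data with semiparametric GLM DAGs. Their conditional curvature score (CCS) identifies sinks, and their off-diagonal curvature score (OCS) identifies parents. Both are computed from concrete scores, the ratios of probabilities at neighboring states.

After a sink is removed, these criteria need the concrete score of the remaining variables. Fitting it afresh at every step is expensive. DISCO instead trains one joint diffusion model and one projection network, which takes the remaining set as a mask and predicts the marginal score. Its consistency theorem assumes that the resulting curvatures are accurate on every ancestral set. Song et al. leave a guarantee for the whole pipeline open.

For sampling, an accurate joint score is enough (Chen et al., 2023). We ask whether this is also true of causal discovery and, if it is not, how many score models are needed. As in sampling theory, we take the models as given and count how often they are evaluated. We obtain three sets of results.

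- **An exponential lower bound for a joint model with amortized marginals.** Samples and a joint diffusion model do not determine a causal order efficiently, even when all curvature margins are constant. Adding a mask-conditioned model with exponentially small score-entropy error does not help.

- **A tight tradeoff between models and queries.** With $r$ models for arbitrary, adaptively chosen marginals, the optimal cost is $\exp\{\Theta(d/r)\}$. Polynomial cost therefore requires $\Theta(d/\log d)$ models.

- **Conditions for efficient recovery.** With one model per node, a bound on the finite-noise score-entropy error yields a causal order. For bounded in-degree, one uniformly accurate joint model yields the DAG.

## 2 Background

### 2.1 Related Work

**Score-matching-based causal discovery.** SCORE re-estimates the score after each sink removal (Rolland et al., 2022), and Zhu et al. (2023) give sample-complexity bounds for this approach. DiffAN avoids retraining through an update formula for additive noise models (Sanchez et al., 2023). Wu and Xie (2026) use Schur complements, which marginalize exactly in linear models. For discrete data, Vo et al. (2026) use a generalized score, whereas DISCO uses concrete scores (Meng et al., 2022) trained by score entropy (Lou et al., 2024). We know of no published lower bound on the number of score models such methods need.

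**Lower bounds with score access.** Xun and Price (2026) and Chen and Wang (2026) prove polynomial query lower bounds for diffusion sampling. The closest result to ours is that of Gupta et al. (2024), who show that posterior sampling from a diffusion model is intractable if one-way functions exist. Our bounds are unconditional, concern black-box access, and allow additional marginal models. The hard instances must also belong to an identifiable causal class with large curvature margins.

From this literature we borrow the idea of placing probability mass where queries cannot find it. We also use the collision arguments familiar from distribution testing (Paninski, 2008). Canonne and Rubinfeld (2014) study combined sample and density access in that setting.

### 2.2 Notation

Let $G$ be a DAG on $V=[d]$, $d\ge2$, with parent sets $\operatorname{Pa}(j)$. A set $R\subseteq V$ is *ancestral* if it contains the parents of its members, and $G_R$ is the induced subgraph. Each coordinate of $X\sim P$ takes values in $\mathcal X=\{0,\dots,K-1\}$, where $K\ge3$. The marginal mass function of $X_R$ is $p_R$.

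With $\mathcal D_jf(x)=f(x+e_j)-f(x)$, the curvatures are $H_{j,R}=\mathcal D_j^2\log p_R$ and $H_{ij,R}=\mathcal D_i\mathcal D_j\log p_R$. A state is *admissible* for a difference if all the required shifts stay in the support.

We use DISCO's corruption kernel $q_\sigma=\exp(\sigma Q)$, where $Q$ generates the reflecting birth–death chain on $\mathcal X$ with unit rates. Applying it independently to each coordinate of $X_R$ gives $p_{R,\sigma}$, with $p_{R,0}=p_R$. The concrete-score entries are
$$
s^R_{j,\pm}(x;\sigma)=\frac{p_{R,\sigma}(x\pm e_j)}{p_{R,\sigma}(x)}.
$$
Noise levels are nonnegative rationals. The symbols $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

## 3 Score Models

We use two measures of accuracy. The lower bounds hold under the stronger, uniform one.

**Definition 1 (Score model).** A score model for $R$ assigns a positive value $\widehat s^R_{j,\pm}(x;\sigma)$ to every concrete-score entry. It is *$\varepsilon$-accurate* if $|\log\widehat s-\log s|\le\varepsilon$ for all entries, states, and noise levels. Its *score-entropy error* at level $\sigma$ is
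$$
\mathcal L_{R,\sigma}=\mathbb E_{p_{R,\sigma}}\sum_{j\in R,\,\pm}\bigl\{\widehat s-s+s\log(s/\widehat s)\bigr\},
$$
where the sum runs over admissible entries.

The error $\mathcal L_{R,\sigma}$ is the population score-entropy objective minus its minimum.

**Definition 2 (Algorithm with $r$ fits).** A score model is fixed in advance for every $R\subseteq V$. An algorithm receives independent samples from $P$ and may request the models of at most $r$ sets. Each request is a *fit*. A *query* evaluates one entry of an available model at any state and noise level. Fits and queries may be randomized and adaptive, and computation is unrestricted.

DISCO trains its projection network on random sets whose probabilities depend only on their sizes. The next definition describes a nearly perfect outcome of such training.

**Definition 3 (Amortized model).** An *$\varepsilon$-accurate amortized model* provides a score model for every $R\subseteq V$ without using a fit. These models are $\varepsilon$-accurate except on a family of sets where they return the value $1$. This family excludes $V$ and has probability at most $\varepsilon$ under every permutation-invariant distribution on subsets of $V$.

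## 4 Semiparametric GLM DAGs with Curvature Margins

Following Song et al. (2026), $P$ is a *semiparametric GLM DAG* on $G$ if it factorizes along $G$ and each non-source conditional has the form
$$
p_j(x_j\mid x_{\operatorname{Pa}(j)})\propto b_j(x_j)\exp\{x_j\eta_j(x_{\operatorname{Pa}(j)})\},
$$
where $\eta_j$ depends on every parent. The functions $b_j$ and $\eta_j$ are unknown. The model is *nonlinear* if $\mathcal D_j^2\eta_i\not\equiv0$ for every edge $j\to i$.

The CCS and the OCS of an edge are
$$
S_j(R)=\mathbb E\bigl[\operatorname{Var}\{H_{j,R}\mid X_j\}\bigr],\qquad
\mathrm{OCS}_{j\to i}=\mathbb E|\mathcal D_j\eta_i|.
$$
The first expectation is conditional on $X_j\le K-3$, and the second on $X_i,X_j\le K-2$.

We use two consequences of the factorization (Song et al., 2026, Section 5.2). Let $R$ be ancestral and let $i$ be a sink of $G_R$. Then $H_{i,R}$ depends only on $x_i$. Moreover, $H_{ij,R}=\mathcal D_j\eta_i$ if $j\in\operatorname{Pa}(i)$, and $H_{ij,R}=0$ otherwise.

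**Definition 4 (Curvature margins).** The class $\mathcal M_d(K,\delta)$ consists of the nonlinear semiparametric GLM DAGs on $\mathcal X^d$ such that:

1. every source probability and conditional probability is at least $\delta$;
2. $S_j(R)\ge\delta$ for every ancestral $R$ and every nonsink $j$ of $G_R$;
3. $\mathrm{OCS}_{j\to i}\ge\delta$ for every edge $j\to i$.

In this class, $|\log s|\le d\log(1/\delta)$ for every entry at every noise level, because $q_\sigma$ is doubly stochastic. Each entry also has expectation at most one. An $\varepsilon$-accurate amortized model with $\varepsilon\le1$ therefore satisfies
$$
\mathbb E_R\,\mathcal L_{R,\sigma}=O\bigl(\varepsilon d^2\log(1/\delta)\bigr)\tag{1}
$$
for every $\sigma$ and every permutation-invariant distribution of $R$, including DISCO's.

## 5 Lower Bounds for Order Recovery

### 5.1 One Joint Model

We first consider algorithms that have the joint score and amortized marginal scores, but make no further fits.

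**Theorem 5 (Lower bound for amortized models).** Let $d\ge C$ and $N=e^{cd}$. Consider any algorithm that uses at most $N$ samples and $N$ queries to an amortized model. There are a distribution $P\in\mathcal M_d(4,c)$ and a $(1/N)$-accurate amortized model for which it returns a causal order with probability at most $1/2+1/N$.

By (1), exponentially small score-entropy errors for both of DISCO's networks do not guarantee a causal order. The theorem also covers any procedure that learns its own projection from the joint model and subexponentially many samples and queries. It is compatible with the consistency theorem of Song et al., which fixes $d$ and assumes accuracy on all ancestral sets.

To explain the proof, let $v=(v_1,v_2)$ be an adjacent pair whose mechanism depends on a *key* $w$ computed from earlier nodes. Call $(w,v)$ a *cell*. We randomize the mechanism so that the probability of one cell carries no information about the direction of the edge. To orient the edge, an algorithm must compare two cells with the same key.

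The pair is followed by a layer $z$ of $m$ GLM nodes, constructed so that
$$
p(v,z\mid w)=e^{-7}\,b(v)\,b(z)\,\{1+u_m(w,v,z)\},\tag{2}
$$
where $b$ is a known product distribution. Summing over $z$ returns the probability of the cell. However, $u_m$ is exponentially small unless $z$ is correlated with a secret sign vector belonging to that cell. A sample may reveal its own cell, but keys are unlikely to repeat.

To read a second cell, an algorithm must average over $z$ while holding $w$ fixed. Diffusion noise and random masks that average over $z$ also randomize $w$.

### 5.2 Several Fitted Models

A fit can remove the layer $z$ and keep the key. We therefore use a sequence of pairs and layers in which each key depends on all preceding layers. A marginal that reveals one pair then randomizes all later keys.

**Theorem 6 (Lower bound for $r$ fits).** Let $1\le r\le d/(C\log d)$ and $N=e^{cd/r}$. Consider any algorithm that uses at most $r$ fits, $N$ samples, and $N$ queries. There are a distribution $P\in\mathcal M_d(4,c/r)$ and $(1/N)$-accurate score models for which it returns a causal order with probability at most $2/3$. This remains true if the algorithm also has a $(1/N)$-accurate amortized model.

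The fitted sets need not be ancestral. Both theorems hold even if the algorithm knows the skeleton and all base functions. Appendix A gives the construction, and Appendix B gives the proofs.

## 6 Recovery Algorithm

We now match the lower bound with a version of DISCO's sink-removal procedure that fits a new model periodically.

### 6.1 CCS and OCS Tests

Suppose that a model for $F\supseteq R$ is available. We compute ratios of $p_R$ by summing ratios of $p_F$ over all $K^{|F\setminus R|}$ values of the removed variables. This gives estimates $\widehat H_{j,R}$ and $\widehat H_{ij,R}$.

At each step, draw $n$ fresh independent pairs of observations $(X,X')$ and apply two tests.

- **Sink test.** Node $j$ passes if $|\widehat H_{j,R}(X)-\widehat H_{j,R}(X')|\le\delta^2/2$ for every pair with $X_j=X'_j\le K-3$.
- **Parent test.** Node $j$ is selected as a parent of a sink $i$ if $|\widehat H_{ij,R}(X)|>\delta/4$ for some admissible observation.

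### 6.2 DAG Recovery

**Algorithm 1 (Sink removal with $r$ fits).**

1. Set $R=F=V$ and fit a model for $F$.
2. Choose a node $i\in R$ that passes the sink test, and give it the last free position. If none passes, report failure.
3. Select its parents with the parent test, and remove $i$ from $R$.
4. If $R$ is empty, stop. Otherwise, if $|F\setminus R|=\lceil d/r\rceil$, set $F=R$ and fit a new model. Return to step 2.

**Theorem 7 (DAG recovery with $r$ fits).** Let $P\in\mathcal M_d(K,\delta)$ and $1\le r\le d$. Suppose the score models are $\varepsilon$-accurate with $\varepsilon\le\delta^2/(32Kd)$. Algorithm 1 recovers $G$ with probability at least $0.9$. It uses at most $r$ fits, $\operatorname{poly}(d,1/\delta)$ samples, and $K^{d/r}\operatorname{poly}(d,1/\delta)$ queries and arithmetic operations.

Thus the optimal cost in the setting of Theorem 6 is $\exp\{\Theta(d/r)\}$.

**Corollary 8 (Number of score models).** Consider order recovery on $\mathcal M_d(4,1/d)$ with success probability $3/4$, inverse-polynomial score accuracy, and polynomially many samples and queries. Then $\Theta(d/\log d)$ fits are necessary and sufficient. The constant in the lower bound depends on the degrees of the polynomials.

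**Recovery from the training objective.** Training controls an average error at positive noise. With one fit per node, this weaker guarantee is enough for ordering.

**Theorem 9 (Order recovery from score-entropy error).** Let $P\in\mathcal M_d(K,\delta)$ and $\varepsilon=(\delta/d)^C$. Suppose each requested model satisfies $\mathcal L_{R,\sigma}\le\varepsilon$ at a known level $\sigma\le\varepsilon$. A variant of Algorithm 1 with $r=d$ recovers a causal order with probability at least $0.9$, using $\operatorname{poly}(d,1/\delta)$ samples, queries, and arithmetic operations.

**Sparse graphs.** When parent sets are small, the conditionals of removed nodes can be estimated and divided out of the joint distribution.

**Proposition 10 (One fit for bounded in-degree).** Under the assumptions of Theorem 7, suppose every node has at most $k$ parents. Then the joint model alone suffices to recover $G$ with probability at least $0.9$, using $\operatorname{poly}(d,\delta^{-(k+1)})$ samples, queries, and arithmetic operations.

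Appendix C proves the results of this section.

## 7 Conclusion

In semiparametric GLM DAGs, an accurate joint score does not make causal discovery efficient. In the worst case, a black-box reduction of polynomial cost needs one score model for every $\Theta(\log d)$ nodes.

The lower bounds are asymptotic and use dense graphs whose mechanisms contain large random tables. They limit what follows from score accuracy alone and do not predict failure on sparse benchmarks. We have not determined the tradeoff when the margins stay constant as $r$ grows. Our argument also does not cover infinite-precision scores or Gaussian additive noise models.

### Reproducibility Statement

All results are theoretical. The appendices contain the full construction and proofs.

## Appendix A. Hard Instances

### A.1 Conditional Family and Constants

Let $\mathcal X=\{0,1,2,3\}$, $\bar z=z-3/2$, and $\iota=10^{-4}$. Define
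$$
b=\bigl(\tfrac12-\iota,\ \iota,\ \iota,\ \tfrac12-\iota\bigr),\qquad
f_t(z)=b(z)e^{t\bar z-\Lambda(t)},
$$
where $\Lambda$ normalizes $f_t$. For a vector, $b(\cdot)$ denotes the product over its coordinates. The function $\Lambda$ is even, $\Lambda''(0)=9/4-4\iota$, and
$$
e^{-3|t|}\le f_t(z)/b(z)\le e^{3|t|/2}.\tag{3}
$$

Suppose $Z\sim b$ is observed through $q_\sigma$. By continuity, there is $\sigma_0>0$ such that, for $\sigma<\sigma_0$, the posterior mean of $\bar Z$ has absolute value at least $1/4$ for every observation.

Let $\alpha>0$ be the smallest entry of $q_{\sigma_0}$. For $\sigma\ge\sigma_0$, every entry of $q_\sigma=q_{\sigma-\sigma_0}q_{\sigma_0}$ is at least $\alpha$. The posterior is then at least $\alpha b$ pointwise, so each of its atoms is at most $1-\alpha/2$.

Fix a constant $\rho\in(0,1/4]$ with $\rho^2\le\alpha$, small enough for Lemma 11 below. Given $r$, let $h$ be the smallest integer with $L:=4^h-1\ge4r$, so that $L+1\le16r$. Let $m$ be the largest integer with $h+m+L(m+2)\le d$, and put
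$$
\Gamma=\exp(4\iota\rho^2m).
$$
The assumption $d/r\ge C\log d$ gives $m\ge d/(20r)$ and makes $\Gamma$ larger than any required constant. We choose $c$ so that $N=e^{cd/r}\le\Gamma^{1/8}$.

### A.2 Graph and Mechanisms

The first $h$ nodes are independent uniform sources. They are the base-four digits of a *selector* $I\in\{0,\dots,L\}$. Next comes a layer $Z_0$ of $m$ nodes, followed by blocks $\ell=1,\dots,L$. Block $\ell$ consists of a pair of nodes followed by a layer $Z_\ell$ of $m$ nodes. Any unused nodes come last.

Every non-selector node has all preceding nodes as parents and has conditional distribution $f_\eta$, with $\eta$ specified below. The graph is known except for the orientations $o_\ell\in\{1,2\}$, which indicate the first member of each pair.

**Branch $I=0$.** Set $\eta_i=4(-1)^{a}$, where $a$ is the sum of the values of the non-selector predecessors of $i$. If $i$ belongs to a pair, its partner is omitted from this sum. The resulting distribution does not depend on the orientations.

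**Branch $I=\ell\ge1$.** Every non-selector node outside block $\ell$ has $\eta=0$. The key of the block is the coordinatewise sum
$$
w=x_{Z_0}+\dots+x_{Z_{\ell-1}}\pmod 4\ \in\mathcal X^m.
$$
Write $v\in\mathcal X^2$ for the values of the pair, $z=x_{Z_\ell}$, and $g=(w,v)$ for a cell.

The *hidden data* of the block are its orientation $o$, a vector $\zeta(w)\in\{\pm1\}^2$ for each key, and a vector $\xi(g)\in\{\pm1\}^m$ for each cell. The two members of the pair have canonical parameters
$$
t(g)=\bigl(t_1(g),t_2(g)\bigr)=
\begin{cases}
\bigl(\zeta_1(w),\ \zeta_2(w)(-1)^{v_1}\bigr),&o=1,\\[2pt]
\bigl(\zeta_1(w)(-1)^{v_2},\ \zeta_2(w)\bigr),&o=2.
\end{cases}\tag{4}
$$
Starting from
$$
1+u_0=e^7\,\frac{f_{t_1(g)}(v_1)f_{t_2(g)}(v_2)}{b(v)},
$$
define, for $k=1,\dots,m$,
$$
\tau_k=\frac{\rho u_{k-1}}{1+u_{k-1}},\qquad
1+u_k=(1+u_{k-1})\,\frac{f_{\xi_k(g)\tau_k}(z_k)}{b(z_k)}.\tag{5}
$$
The $k$th node of $Z_\ell$ has canonical parameter $\xi_k(g)\tau_k$, which is a function of its predecessors. The product of the conditionals in the block telescopes to (2).

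### A.3 Basic Properties

**Lemma 11 (Product bound).** For all hidden data and all states, every $u_k$ is positive, and
$$
u_m\le\Gamma\prod_{k=1}^m\bigl(1+\rho\,\xi_k(g)\bar z_k\bigr).
$$

*Proof.* By (3), $0<u_0\le e^{10}$. Suppose $u_{k-1}>0$, so that $0<\tau_k<\rho$. Equation (5) and Taylor expansion give
$$
\frac{u_k}{u_{k-1}}
=1+\frac{\rho}{\tau_k}\Bigl(e^{\tau_k\xi_k\bar z_k-\Lambda(\tau_k)}-1\Bigr)
=1+\rho\xi_k\bar z_k+\frac{\rho\tau_k}{2}\bigl\{\bar z_k^2-\Lambda''(0)\bigr\}+O(\rho^3),
$$
with an absolute constant in the remainder. We have $\bar z_k^2-\Lambda''(0)\le4\iota$. For small $\rho$, the ratio is therefore positive and at most $(1+\rho\xi_k\bar z_k)(1+3\iota\rho^2)$. Multiply over $k$ and use $e^{10+3\iota\rho^2m}\le\Gamma$. ∎

**Lemma 12 (Curvature margins).** For all hidden data, $P\in\mathcal M_d(4,c/r)$.

*Proof.* Every canonical parameter has absolute value $4$ on branch $0$ and at most $1$ elsewhere. By (3), all conditional probabilities are at least an absolute constant $\delta_0>0$.

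For each edge $j\to i$, there is a selector value on which $|\mathcal D_j\eta_i|\ge1$ and $|\mathcal D_j^2\eta_i|\ge1$ whenever $x_j\le1$:

- If $i$ and $j$ form pair $\ell$, use $I=\ell$. The two absolute differences are $2$ and $4$.
- If $j$ is a selector node, use $I=0$. Increasing $x_j$ leaves this branch, so they are at least $4-1$ and $4-3$.
- Otherwise, use $I=0$. They are $8$ and $16$.

This selector value, together with $X_j\le1$ and $X_i\le2$, has probability at least $\delta_0^2/(L+1)$. Hence the model is nonlinear and $\mathrm{OCS}_{j\to i}\ge\delta_0^2/(L+1)$.

An ancestral set $R$ containing a nonsink is a prefix of the order. Its last node $i$ is a child of every other $j\in R$, and $H_{j,R}$ equals $x_i\mathcal D_j^2\eta_i$ plus a function of $x_{R\setminus\{i\}}$. The law of total variance gives
$$
S_j(R)\ge\mathbb E\bigl[(\mathcal D_j^2\eta_i)^2\operatorname{Var}(X_i\mid X_{R\setminus\{i\}})\,\big|\,X_j\le1\bigr]\ge\frac{\delta_0^3}{L+1}.
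$$
Since $L+1\le16r$, the result follows. ∎

## Appendix B. Proofs for Section 5

Draw all hidden data independently and uniformly, and put $\varepsilon=1/N$. Define
$$
\lambda(R,\sigma,y)=\log p_{R,\sigma}(y)+\nu(R,\sigma,y),
$$
where the countably many variables $\nu(R,\sigma,y)$ are independent and uniform on $[-\varepsilon/2,\varepsilon/2]$. Differences of $\lambda$ at neighboring states define the logarithms of $\varepsilon$-accurate score models.

We give the algorithm $2N$ direct evaluations of $\lambda$, which can simulate its $N$ queries. We may assume that it never repeats an evaluation. It suffices to bound the success probability averaged over the hidden data and $\nu$, because some fixed realization then satisfies the same bound.

### B.1 Exposed Blocks

A set $R$ *exposes* block $\ell$ if it omits more than half of $Z_\ell$ and less than a quarter of each of $Z_0,\dots,Z_{\ell-1}$.

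**Lemma 13 (Exposure).** Every set exposes at most one block, and $V$ exposes none. A permutation-invariant random set exposes some block with probability at most $Le^{-m/32}\le\varepsilon$.

*Proof.* A set that exposes block $\ell$ omits too much of $Z_\ell$ to expose a later block. The claim about $V$ is immediate.

Exposure of block $\ell$ implies $|R\cap Z_0|-|R\cap Z_\ell|>m/4$. Match the nodes of these two layers and swap each matched pair independently with probability $1/2$. This preserves the law of $R$. Conditional on the original set, the difference becomes a sum of at most $m$ independent signs. Hoeffding's inequality bounds the probability by $e^{-m/32}$. Take a union bound over $\ell$, and use $L\le d$ and $d/r\ge C\log d$. ∎

The amortized model returns $1$ on sets that expose a block and uses the preceding score models elsewhere. By Lemma 13, it is $\varepsilon$-accurate.

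### B.2 A Single Evaluation

Fix a block $\ell$ and condition on the hidden data of all other blocks. On branches $I\ne\ell$, the mass function is now known. On branch $\ell$, equation (2) shows that it is a known product measure multiplied by $1+u_m$.

For an evaluation $(R,\sigma,y)$, let $\mu$ be the posterior of the non-selector coordinates under independent priors $b$, given the noisy observation $y$ on $R$. This is a known product distribution, so the cell $g$ and the layer $z$ are independent under it. We obtain
$$
p_{R,\sigma}(y)=\beta_0+\beta_1Y,\qquad
Y=1+\sum_gY_g,\qquad
Y_g=\mu(g)\,\mathbb E_{z\sim\mu}u_m(g,z),\tag{6}
$$
where $\beta_0,\beta_1\ge0$ are known. The term $Y_g$ depends on the hidden data only through $t(g)$ and $\xi(g)$.

Let $a_k=\mathbb E_\mu\bar z_k$. Lemma 11 gives
$$
0\le Y_g\le U_g:=\Gamma\mu(g)\prod_{k=1}^m\bigl(1+\rho\,\xi_k(g)a_k\bigr).\tag{7}
$$
The bound $U_g$ depends on the hidden data only through $\xi(g)$. Under the prior, $\mathbb EU_g=\Gamma\mu(g)$.

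**Lemma 14 (Contribution of one cell).** If $R$ does not expose block $\ell$, then for all $\sigma$, $y$, and $g$,
$$
\omega_g:=\mathbb E\min\{\Gamma^2U_g,1\}\le\min\bigl\{\Gamma^3\mu(g),\ \Gamma^{-4}\sqrt{\mu(g)}\bigr\},
$$
where the expectation is over uniform $\xi(g)$.

*Proof.* The first bound follows from $\mathbb EU_g=\Gamma\mu(g)$. For the second, there are two cases.

*(I) The key is diffuse.* Suppose that $\sigma\ge\sigma_0$, or that $R$ omits at least a quarter of some $Z_i$ with $i<\ell$. Then, in one earlier layer, at least $m/4$ coordinates have all posterior atoms at most $1-\alpha/2$. Adding an independent variable modulo four cannot increase the largest atom. The coordinates of $w$ are independent under $\mu$, so
$$
\mu(g)\le(1-\alpha/2)^{m/4}\le e^{-\alpha m/8}\le\Gamma^{-14}.
$$
Thus $\Gamma^3\mu(g)\le\Gamma^{-4}\sqrt{\mu(g)}$.

*(II) The layer is observed.* Otherwise, $\sigma<\sigma_0$ and $R$ contains at least half of $Z_\ell$. Hence $|a_k|\ge1/4$ for at least $m/2$ indices. For $|x|\le1$, we have $(\sqrt{1+x}+\sqrt{1-x})/2\le e^{-x^2/8}$. It follows that
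$$
\omega_g\le\mathbb E\sqrt{\Gamma^2U_g}
\le\Gamma^{3/2}\sqrt{\mu(g)}\,e^{-\rho^2m/256}
\le\Gamma^{-4}\sqrt{\mu(g)},
$$
because $e^{-\rho^2m/256}\le\Gamma^{-6}$. ∎

### B.3 Adaptive Evaluations

Let $E_\ell$ be the event that the algorithm requests a fit on a set that exposes block $\ell$.

**Lemma 15 (An unexposed pair).** The output orders pair $\ell$ correctly with probability at most
$$
\tfrac12+\tfrac12\Pr(E_\ell)+\tfrac1N.
$$

*Proof.* Continue to condition on the other blocks. Stop the algorithm with output $\bot$ if it requests a fit that exposes block $\ell$. Amortized queries on exposing sets have known answers, so Lemma 14 applies to every remaining evaluation. We compare this run with a simulated run.

**Step 1: The simulator.** To *reveal* a cell $g$ means to read $t(g)$ and $\xi(g)$. A key is *touched* if one of its sixteen cells has been revealed. The simulator aborts with output $\bot$ as soon as two distinct revealed cells share a key.

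First, it draws the true samples and reveals the cell of every sample with $I=\ell$. At each evaluation, it reveals every cell with $U_g>\Gamma^{-2}$. If it has not aborted, it then forms
$$
\widehat Y=1+\sum_{g\text{ revealed}}Y_g+\sum_{g\text{ with untouched key}}\mathbb E[Y_g\mid\mathcal H].
$$
The history $\mathcal H$ records the samples, the algorithm's randomness, previous answers, and the cells revealed at each step together with their data. The answer is $\log(\beta_0+\beta_1\widehat Y)$ plus fresh uniform noise on $[-\varepsilon/2,\varepsilon/2]$.

**Step 2: The conditional law of the hidden data.** Consider a history without an abort, either before an evaluation or just after its reveals. The likelihood of the samples depends only on the data of their own cells. The simulated answers depend only on the history and independent noise. As a function of the hidden data, the likelihood of the history is therefore proportional to the indicator of two kinds of constraints:

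- At a revealed cell, $t(g)$ and $\xi(g)$ take their recorded values.
- At an unrevealed cell, $\xi(g)$ lies in the set $F_g$ on which $U_g\le\Gamma^{-2}$ for every evaluation so far.

There is at most one revealed cell per key. By (4), its value of $t(g)$ has probability $1/4$ under either orientation. Hence $o$ is uniform given the history.

Given the history and $o$, the vectors $\zeta(w)$ at untouched keys and $\xi(g)$ at unrevealed cells are independent. They are uniform on $\{\pm1\}^2$ and $F_g$, respectively. In particular, $\mathbb E[Y_g\mid\mathcal H,o]=\mathbb E[Y_g\mid\mathcal H]$ at untouched keys.

By Lemma 14, the complement of $F_g$ has prior probability at most $2N\Gamma^{-4}\le1/2$. For an unrevealed cell, conditioning on the history therefore at most doubles the expectation of any nonnegative function of $\xi(g)$.

**Step 3: The probability of an abort.** On branch $\ell$, each key has probability at most $2^{-m}\le\Gamma^{-14}$. The samples thus cause an abort with probability at most $N^2\Gamma^{-14}$.

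Let $T$ be the total number of revealed cells in the run. Given the past, an unrevealed cell is revealed at the next evaluation with probability at most $2\omega_g$. Since $\sum_g\omega_g\le\Gamma^3$,
$$
\mathbb ET\le N+4N\Gamma^3\le5N\Gamma^3.
$$

At any time before an abort, the set $B$ of unrevealed cells with touched keys has at most $15T$ elements. Lemma 14 and Cauchy–Schwarz give
$$
\sum_{g\in B}\omega_g\le\Gamma^{-4}\sqrt{15T}.\tag{8}
$$
An evaluation causes an abort only if it reveals a cell in $B$ or two cells with the same untouched key. The conditional probability of the second event is at most
$$
\sum_w\Bigl(\sum_v2\omega_{(w,v)}\Bigr)^2\le64\Gamma^{-8}.
$$
Summing over evaluations and using $\mathbb E\sqrt T\le\sqrt{\mathbb ET}$, the total abort probability is $O(N^{3/2}\Gamma^{-5/2})$.

**Step 4: The simulation error.** Condition on $o$ and on the history just after the reveals for one evaluation, assuming no abort. The contributions $\sum_vY_{(w,v)}$ of the untouched keys are independent and lie in $[0,16\Gamma^{-2}]$. By (7) and Step 2, their conditional means sum to at most $2\Gamma$. Their total variance is therefore at most $32/\Gamma$.

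The only other difference between $Y$ and $\widehat Y$ is $\sum_{g\in B}Y_g$. For $g\in B$, we have $Y_g\le\Gamma^{-2}\min\{\Gamma^2U_g,1\}$. By (8), the conditional mean of this sum is at most $2\Gamma^{-6}\sqrt{|B|}$.

Set the error to zero if the evaluation is not answered. Then each evaluation satisfies
$$
\mathbb E|Y-\widehat Y|\le\sqrt{32/\Gamma}+2\Gamma^{-6}\,\mathbb E\sqrt{15T}=O(\Gamma^{-1/2}).\tag{9}
$$

**Step 5: Coupling the runs.** Use the same hidden data, samples, and algorithmic randomness in both runs. Since $Y,\widehat Y\ge1$,
$$
\bigl|\log(\beta_0+\beta_1Y)-\log(\beta_0+\beta_1\widehat Y)\bigr|\le|Y-\widehat Y|.
$$
Two uniform distributions of width $\varepsilon$ whose centers differ by $\Delta$ have total variation distance at most $|\Delta|/\varepsilon$. While the runs agree, couple their next answers maximally. By Step 3 and (9), the probability that the outputs differ is at most
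$$
O\bigl(N^{3/2}\Gamma^{-5/2}+N^2\Gamma^{-1/2}\bigr)=O(\Gamma^{-1/4})\le1/N.
$$

By Step 2, the simulated run returns the correct and incorrect orientations with equal probability. In the stopped real run, these probabilities differ by at most $2/N$ and sum to at most $1-\Pr(E_\ell)$. That run is therefore correct with probability at most $\{1-\Pr(E_\ell)\}/2+1/N$. Adding $\Pr(E_\ell)$ and averaging over the other blocks proves the lemma. ∎

### B.4 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Use the construction with $r=1$. Lemma 12 gives constant margins. No fits are requested, so $E_1$ is empty. A causal order must orient pair $1$ correctly, and Lemma 15 bounds this probability by $1/2+1/N$. ∎

*Proof of Theorem 6.* Lemma 12 places every instance in $\mathcal M_d(4,c/r)$. By Lemma 13, $\sum_{\ell=1}^L\Pr(E_\ell)\le r$. Since $L\ge4r$, some block has $\Pr(E_\ell)\le1/4$. Lemma 15 then bounds the success probability by $5/8+1/N\le2/3$. ∎

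## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 7

*Proof.* **Step 1: Curvature accuracy.** Let $F$ be the current fitted set, so that $|F\setminus R|<d/r$. Fix a state $x$ on $R$. For each state $x'$ needed for a curvature at $x$,
$$
\frac{p_R(x')}{p_F(x,0)}=\sum_{z\in\mathcal X^{F\setminus R}}\frac{p_F(x',z)}{p_F(x,0)}.
$$
Each summand is a product of at most $Kd$ concrete-score entries at $\sigma=0$. All summands are positive, so substituting the model changes the logarithm of the sum by at most $Kd\varepsilon$.

A curvature is a linear combination of these logarithms. Its coefficients sum to zero and have absolute sum four. Its error is therefore at most $4Kd\varepsilon\le\delta^2/8$.

**Step 2: The sink test.** Suppose $R$ is ancestral. A sink passes because its diagonal curvature depends only on its own value. For a nonsink $j$, set
$$
D=\{H_{j,R}(X)-H_{j,R}(X')\}\,\mathbf 1\{X_j=X_j'\le K-3\}.
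$$
Every level of $X_j$ has probability at least $\delta$, so
$$
\mathbb ED^2=2\sum_{a\le K-3}\Pr(X_j=a)^2\operatorname{Var}(H_{j,R}\mid X_j=a)\ge2\delta^3.
$$
All curvatures are bounded in absolute value by $M=2d\log(1/\delta)$. Hence $|D|\le2M$ and
$$
\Pr(|D|>\delta^2)\ge\frac{2\delta^3-\delta^4}{4M^2}\ge\frac{\delta^3}{4M^2}.
$$
Any such pair makes $j$ fail the test.

**Step 3: The parent test.** Let $i$ be a sink of $G_R$. A nonparent has zero off-diagonal curvature and is never selected. For a parent, an observation is admissible with probability at least $\delta^2$. Given admissibility, $|H_{ij,R}|>\delta/2$ with probability at least $\delta/(2M)$. Any such observation selects the parent.

**Step 4: Recovery.** Take $n=\lceil CM^2\delta^{-3}\log d\rceil$. Each step uses fresh observations, and there are at most $2d^2$ tests. A union bound on the first error shows that all tests are correct with probability at least $0.95$. On this event, $R$ stays ancestral and the output is $G$.

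Each fit serves $\lceil d/r\rceil$ removals, so there are at most $r$ fits. The stated cost follows from Step 1 and $K\le1/\delta$. ∎

### C.2 Proof of Corollary 8

*Proof.* For sufficiency, apply Theorem 7 with $r=\lceil d/\log d\rceil$ and $d$ large.

For necessity, suppose that at most $d^A$ samples and queries are used, with accuracy $d^{-A}$. If $r\le c_Ad/\log d$ for a sufficiently small $c_A>0$, then Theorem 6 applies with $N\ge d^A$. Its instances lie in $\mathcal M_d(4,1/d)$ for large $d$, because $c/r\ge1/d$. The success probability is then at most $2/3$. ∎

### C.3 Proof of Theorem 9

*Proof.* Fit a model for each remaining set $R$ and omit the parent tests. Fix $j\in R$. Write $s(x)=p_R(x+e_j)/p_R(x)$, and let $\widehat s(x)$ be the corresponding model entry at level $\sigma$. Use
$$
\widehat H_{j,R}(x)=\log\widehat s(x+e_j)-\log\widehat s(x).
$$
Add one condition to the sink test: at every observation $x$ with $x_j\le K-3$, both $\widehat s(x)$ and $\widehat s(x+e_j)$ must be at least $\delta/2$.

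**Step 1: Accuracy at typical states.** Put $t=\delta^3/200$. Call a state $x$ with $x_j\le K-2$ *reliable* if
$$
\bigl|\sqrt{\widehat s(x)}-\sqrt{s(x)}\bigr|\le t\bigl(1+\sqrt{s(x)}\bigr).
$$
The inequality $u-v+v\log(v/u)\ge(\sqrt u-\sqrt v)^2$ gives
$$
\sum_x\Bigl(\sqrt{p_{R,\sigma}(x)\widehat s(x)}-\sqrt{p_{R,\sigma}(x+e_j)}\Bigr)^2\le\varepsilon.
$$
The corruption changes the state with probability at most $2d\sigma$, so
$$
\sum_x\Bigl(\sqrt{p_{R,\sigma}(x)}-\sqrt{p_R(x)}\Bigr)^2\le4d\varepsilon.
$$

Consider the difference in the first sum at $x$, and the differences in the second sum at $x$ and $x+e_j$. By Markov's inequality, all three are at most $t\sqrt{p_R(x)}/4$ in absolute value, outside a set of $p_R$-probability $O(d\varepsilon/t^2)$. At such a state,
$$
\bigl|\sqrt{\widehat s}-\sqrt s\bigr|\le\frac{t/2+t\sqrt s/4}{1-t/4}\le t(1+\sqrt s).
$$
Thus the unreliable states have total probability $O(d\varepsilon/t^2)$.

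**Step 2: Accuracy at shifted states.** Call an admissible observation $x$ *bad* if it is unreliable, or if $s(x)\ge\delta/4$ and $x+e_j$ is unreliable. In the second case, $p_R(x)\le4p_R(x+e_j)/\delta$. An observation is therefore bad with probability $O(d\varepsilon/(\delta t^2))$. With $n$ as in Appendix C.1 and $\varepsilon=(\delta/d)^C$, no test uses a bad observation with probability at least $0.95$.

**Step 3: Correctness of the test.** At a reliable state, our choice of $t$ gives
$$
s\ge\delta\ \Longrightarrow\ \widehat s\ge\delta/2,
\qquad
\widehat s\ge\delta/2\ \Longrightarrow\ s\ge\delta/4\ \text{ and }\ |\log\widehat s-\log s|\le\delta^2/16.
$$
Assume that no observation is bad. A sink has $s\ge\delta$ everywhere, so it meets the added condition.

For any node that meets this condition, both $x$ and $x+e_j$ are reliable at every admissible observation. Its curvature error there is at most $\delta^2/8$. Step 2 of Appendix C.1 now shows that sinks pass and that all nonsinks fail, except with total probability at most $0.05$. ∎

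### C.4 Proof of Proposition 10

*Proof.* Run the tests of Algorithm 1 with only the joint model. After removing a node, estimate its conditional probabilities given its selected parents from fresh samples.

While all previous decisions are correct, the resulting table has at most $K^{k+1}$ cells, each with probability at least $\delta^{k+1}$. By the multiplicative Chernoff bound, $\operatorname{poly}(d,\delta^{-(k+1)})$ samples estimate all its log conditional probabilities to within $\delta^2/(64d)$, except with probability $0.05/d$.

For an ancestral $R$ and any fixed values of the removed variables,
$$
\log p_R(x_R)=\log p(x)-\sum_{i\notin R}\log p_i(x_i\mid x_{\operatorname{Pa}(i)}).
$$
Take second differences, using the joint model for the first term and the estimated tables for the sum. The error is at most $2\varepsilon+4d\cdot\delta^2/(64d)\le\delta^2/8$. Steps 2–4 of Appendix C.1 complete the proof. ∎
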